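# A Direct Convergence Proof for Accelerated ADMM with a Strongly Convex Quadratic Term

Claude

*Autonomous unpublished manuscript*

**Abstract**—Pejcic and Jones proposed an accelerated alternating direction method of multipliers (ADMM) for convex problems whose second cost term is a strongly convex quadratic, with a penalty parameter below the smallest eigenvalue of its Hessian. Their convergence proof passes through the Fenchel dual, Douglas-Rachford splitting, its envelope function and the accelerated gradient method. This paper gives a short proof that uses none of these: the optimality of one subproblem, tested at two points, yields an energy that decreases geometrically. As in the original theorem, the first cost term has a bounded domain or the coupling matrix has full column rank. The proof covers every constant relaxation factor in $(0,1]$ and all extrapolation parameters in $[0,1]$. For the standard extrapolation rule, the same inequalities give an explicit $O(1/k^2)$ bound.

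## I. INTRODUCTION

The alternating direction method of multipliers (ADMM) minimises a sum of two convex terms by treating them one at a time, which makes it attractive for large structured problems [1]. The model considered here is

$$\text{minimize}\quad \Phi(x)=f_1(x)+f_2(Ax),\qquad x\in\mathbb R^n, \tag{1}$$

with $f_1$ and $f_2$ closed, proper and convex, and $A\in\mathbb R^{m\times n}$. Introducing the constraint $Ax=z$ and a penalty $c>0$ leads to the augmented Lagrangian

$$L_c(x,z,\lambda)=f_1(x)+f_2(z)+\langle\lambda,Ax-z\rangle+\frac c2\|Ax-z\|^2 .$$

The gradient method for smooth convex problems attains $O(1/k^2)$ complexity when its steps are extrapolated [2], [3], for example with the parameters

$$\beta_0=0,\qquad \beta_k=\frac{k-1}{k+2},\quad k\ge1. \tag{2}$$

Patrinos, Stella and Bemporad [4] transferred this technique to Douglas-Rachford (DR) splitting with a quadratic term, by identifying the splitting with a scaled gradient method on a function called the DR envelope. Pejcic and Jones [5] applied that method to the dual of (1) and obtained an accelerated ADMM.

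The main theorem of [5], its Proposition 3, states that this algorithm converges to a primal-dual solution when $f_2$ is a strongly convex quadratic and $c$ is small enough. The proof translates the algorithm into dual DR splitting and imports the convexity and smoothness of the envelope from [4]. It then invokes convergence of the accelerated gradient method and translates the limit back, using an assumption on dual subgradients.

Later work has refined the parts of this route. Sharper quadratic bounds on the envelope are given in [6], and its value is expressed through the augmented Lagrangian in [7] and [8, Prop. 3.2]. For smooth strongly convex functions, [9, Lemma 3] shows that the cost gap plus a squared extrapolation term decreases geometrically for arbitrary $\beta_k\in[0,1]$. Combining [5], [6] and [9] gives another proof, which still requires the dual equivalence, the envelope bounds and a theorem on the gradient method.

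This paper works directly with the variables of the algorithm. Its only tool is the quadratic growth of a subproblem around its minimiser, which is proved below. Comparing the $x$-update with a solution and with the next $x$-update gives the whole result. Two ideas are borrowed: the form of the energy is that of [9], and the increase of $L_c$ for small penalties was shown without extrapolation in [7, Cor. 2.7]. The argument also gives a linear rate and wider parameter ranges than [5]. These extensions can be deduced from [5], [6] and [9] as well, so the contribution is the proof.

Section II states the algorithm and the growth property. Section III proves the convergence theorem. Section IV, which is not needed for that theorem, derives the $O(1/k^2)$ bound and relates it to the DR envelope. Section V concludes the paper.

## II. THEORETICAL TOOLS

For a symmetric positive definite matrix $B$, write $\langle a,b\rangle_B=a'Bb$ and $\|a\|_B^2=a'Ba$. A pair $((x,z),\lambda)$ is a *primal-dual solution* if $Ax=z$ and $(x,z)$ minimises $L_0(\cdot,\cdot,\lambda)$. Equivalently, $x$ is primal optimal, $z=Ax$, $\lambda$ is dual optimal and there is no duality gap.

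### A. Accelerated ADMM

The following two assumptions of [5] are in force throughout.

**Assumption 1.** *The second term is $f_2(z)=\frac12z'Pz+p'z$ with $P$ symmetric, and $c>0$ is such that $P-cI$ is positive definite.*

**Assumption 2.** *The effective domain of $f_1$ is bounded, or $A'A$ is invertible.*

Starting from arbitrary $z_0,\lambda_0\in\mathbb R^m$, the algorithm with relaxation factor $\rho$ is

$$x_{k+1}\in\arg\min_x L_c(x,z_k,\lambda_k), \tag{3}$$

$$z_{k+1}=\arg\min_z\Big\{f_2(z)-\langle\lambda_k+E_k,z\rangle+\frac1{2c}\|\xi_k-cz\|^2\Big\}, \tag{4}$$

$$\lambda_{k+1}=\lambda_k+E_k+\xi_k-cz_{k+1}, \tag{5}$$

where $E_0=0$ and

$$\begin{aligned}\xi_k&=cz_k+c\rho(Ax_{k+1}-z_k), && k\ge0,\\ E_k&=\beta_k(\lambda_k+\xi_k-\lambda_{k-1}-\xi_{k-1}), && k\ge1.\end{aligned} \tag{6}$$

This is the recursion [5, (25)–(29)] with one misprint corrected. The last term of (4) is printed there as $\frac12\|\xi_k-z\|^2$, whereas the derivation in [5, (47)–(48)] gives the form used here.

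### B. Quadratic growth and existence of solutions

The following fact is standard.

**Proposition 1.** *Let $h$ be a quadratic function with positive definite Hessian $B$. Under Assumption 2, $f_1(x)+h(Ax)$ has a minimiser. Every minimiser $\bar x$ also minimises $f_1(x)+\langle\nabla h(A\bar x),Ax\rangle$, and for all $x$*

$$f_1(x)+h(Ax)\ge f_1(\bar x)+h(A\bar x)+\tfrac12\|Ax-A\bar x\|_B^2. \tag{7}$$

*Proof:* The function is closed and proper, and its sublevel sets are bounded. The latter is clear if the domain of $f_1$ is bounded. Otherwise $h(Ax)$ is strongly convex in $x$, while $f_1$ has an affine minorant. Hence a minimiser exists.

Compare $\bar x$ with $\bar x+t(x-\bar x)$, use the convexity of $f_1$, divide by $t$ and let $t\downarrow0$. This gives

$$f_1(x)-f_1(\bar x)+\langle\nabla h(A\bar x),Ax-A\bar x\rangle\ge0 .$$

Adding the Taylor expansion of $h$ at $A\bar x$ gives (7). $\square$

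Taking $h=f_2$, fix a minimiser $x^*$ of $\Phi$ and put

$$\Phi^*=\Phi(x^*),\qquad z^*=Ax^*,\qquad \lambda^*=Pz^*+p .$$

Then $x^*$ minimises $f_1(x)+\langle\lambda^*,Ax\rangle$ and $z^*$ minimises $f_2(z)-\langle\lambda^*,z\rangle$. Thus $((x^*,z^*),\lambda^*)$ is a primal-dual solution.

## III. CONVERGENCE OF ACCELERATED ADMM

The optimality condition of (4), combined with (5), says that $\lambda_k=Pz_k+p$ for all $k\ge1$. It is therefore enough to study $L_c$ at multipliers of this form. Define the symmetric positive definite matrices

$$H=P-cI,\qquad M=H(P+cI)^{-1}.$$

Expanding $f_2(Ax)$ around $z$ gives

$$L_c(x,z,Pz+p)=\Phi(x)-\tfrac12\|Ax-z\|_H^2. \tag{8}$$

Proposition 1 applies to this function of $x$ with $B=cI$. Let $x(z)$ be a minimiser; by (7), $Ax(z)$ does not depend on the choice. Define the residual $r(z)=Ax(z)-z$ and the gap

$$g(z)=\Phi^*-L_c(x(z),z,Pz+p)=\Phi^*-\Phi(x(z))+\tfrac12\|r(z)\|_H^2. \tag{9}$$

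The next lemma records the two comparisons on which the proof rests.

**Lemma 1.** *Under Assumptions 1 and 2, for all $z,w\in\mathbb R^m$ and $\Delta=w-z$,*

$$\tfrac12\|z-z^*\|_H^2+\tfrac c2\|Ax(z)-z^*\|^2\le g(z)\le\tfrac12\|r(z)\|_H^2, \tag{10}$$

$$g(z)-g(w)\ge\langle r(w),H\Delta\rangle+\tfrac c2\|r(w)-r(z)\|_M^2+\tfrac14\|\Delta\|_H^2. \tag{11}$$

*Proof:* For the function (8), inequality (7) reads

$$g(z)\ge\Phi^*-\Phi(x)+\tfrac12\|Ax-z\|_H^2+\tfrac c2\|Ax-Ax(z)\|^2 .$$

The choice $x=x^*$ gives the lower bound in (10). The upper bound follows from (9), since $\Phi\ge\Phi^*$.

Now choose $x=x(w)$ and subtract (9) at $w$. With $s=r(w)-r(z)$, this gives

$$\begin{aligned}g(z)-g(w)&\ge\tfrac12\|r(w)+\Delta\|_H^2-\tfrac12\|r(w)\|_H^2+\tfrac c2\|s+\Delta\|^2\\&=\langle r(w),H\Delta\rangle+\tfrac14\|\Delta\|_H^2+\tfrac14\big(\|\Delta\|_H^2+2c\|s+\Delta\|^2\big).\end{aligned}$$

The last bracket is at least $2c\|s\|_M^2$. Indeed, in an orthonormal eigenbasis of $H$ with eigenvalues $\eta_i>0$, the matrix $M$ is diagonal with entries $\eta_i/(\eta_i+2c)$, and

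$$\min_{\delta\in\mathbb R}\big\{\eta_i\delta^2+2c(s_i+\delta)^2\big\}=\frac{2c\,\eta_i}{\eta_i+2c}\,s_i^2 .\qquad\square$$

The main result follows by applying the lemma to consecutive iterates.

**Proposition 2.** *Let Assumptions 1 and 2 hold, let $\rho\in(0,1]$, and let $\beta_k\in[0,1]$ for all $k$. Then (1) has a primal-dual solution $((x^*,z^*),\lambda^*)$, and for any $z_0,\lambda_0$ the iterates (3)–(6) satisfy*

$$z_k\to z^*,\qquad \lambda_k\to\lambda^*,\qquad Ax_k\to z^*,$$

*with errors $O(\theta^k)$ for some $\theta\in(0,1)$. The sequence $\{x_k\}$ is bounded. Each of its limit points $x^\infty$ satisfies $Ax^\infty=z^*$, and $((x^\infty,z^*),\lambda^*)$ is a primal-dual solution.*

*Proof:* Existence was shown in Section II-B. Let $k\ge1$, so that $\lambda_k=Pz_k+p$, and put

$$\sigma=c\rho,\qquad g_k=g(z_k),\qquad r_k=r(z_k)=Ax_{k+1}-z_k,\qquad \Delta_k=z_{k+1}-z_k .$$

Since $\xi_k=cz_k+\sigma r_k$, equations (5) and (6) give

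$$(P+cI)\Delta_k=E_k+\sigma r_k,\qquad E_{k+1}=\beta_{k+1}(E_k+\sigma r_{k+1}). \tag{12}$$

In particular, $H\Delta_k=M(E_k+\sigma r_k)$. Applying (11) to $z_k$ and $z_{k+1}$, and using $c\ge\sigma$, one obtains

$$\begin{aligned}g_k-g_{k+1}&\ge\langle r_{k+1},E_k+\sigma r_k\rangle_M+\tfrac\sigma2\|r_{k+1}-r_k\|_M^2+\tfrac14\|\Delta_k\|_H^2\\&=\langle r_{k+1},E_k\rangle_M+\tfrac\sigma2\|r_{k+1}\|_M^2+D_k,\end{aligned} \tag{13}$$

where $D_k=\frac\sigma2\|r_k\|_M^2+\frac14\|\Delta_k\|_H^2$. By (12), the first two terms in the last line add up to

$$\frac{\|E_k+\sigma r_{k+1}\|_M^2-\|E_k\|_M^2}{2\sigma}\ \ge\ \frac{\|E_{k+1}\|_M^2-\|E_k\|_M^2}{2\sigma}.$$

Hence the energy $V_k=g_k+\frac1{2\sigma}\|E_k\|_M^2$ satisfies $V_{k+1}\le V_k-D_k$.

On the other hand, (10) and (12) give

$$0\le V_k\le\tfrac12\|r_k\|_H^2+\tfrac1{2\sigma}\|(P+cI)\Delta_k-\sigma r_k\|_M^2 .$$

The right-hand side is a fixed quadratic form in $(r_k,\Delta_k)$, and $D_k$ is a fixed positive definite one. Thus $V_k\le CD_k$ for a constant $C>1$ depending only on $P$, $c$ and $\rho$, and so

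$$V_{k+1}\le(1-1/C)\,V_k .$$

Since $g_k\le V_k$, the lower bound in (10) shows that $z_k$ and $Ax_{k+1}$ tend to $z^*$ geometrically. Consequently $\lambda_k=Pz_k+p$ tends to $\lambda^*$ geometrically.

Finally, $x_k$ lies in the domain of $f_1$ and $Ax_k$ converges, so $\{x_k\}$ is bounded by Assumption 2. By (9),

$$\Phi(x_{k+1})=\Phi^*-g_k+\tfrac12\|r_k\|_H^2\to\Phi^* .$$

As $\Phi$ is closed, every limit point has $\Phi(x^\infty)=\Phi^*$ and $Ax^\infty=z^*$. Therefore $(x^\infty,z^*)$ attains the minimum $\Phi^*$ of $L_0(\cdot,\cdot,\lambda^*)$. $\square$

Proposition 3 of [5] is the special case in which $\{\beta_k\}$ is given by (2) and

$$\rho=\frac{1-cL}{1+cL},\qquad c<\frac1L,$$

where $L$ is the largest eigenvalue of $P^{-1}$. This bound on $c$ is the one in Assumption 1, and it places $\rho$ in $(0,1)$. The additional hypothesis of [5] on dual subgradients was not used.

## IV. COMPLEXITY BOUND

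### A. An explicit bound on the gap

Inequality (11) plays the role of the interpolation inequality for smooth strongly convex functions [10]. Summing it with the usual weights [2], [3], at the extrapolated points as in [11], gives the accelerated rate. Write $y_k=\lambda_k+cz_k$ and $y^*=\lambda^*+cz^*$.

**Proposition 3.** *Under the assumptions of Proposition 2, with $\{\beta_k\}$ given by (2),*

$$g(z_k)\le\frac{2\,\|y_1-y^*\|^2}{c\rho\,(k+1)^2},\qquad k\ge1. \tag{14}$$

*Proof:* The point $x^*$ minimises both $f_1(x)+\langle\lambda^*,Ax\rangle$ and $\|Ax-z^*\|^2$, so $r(z^*)=0$ and $g(z^*)=0$. Also $H(z_k-z^*)=M(y_k-y^*)$. Inequality (11) with $z=z^*$ and $w=z_k$, and inequality (13), therefore give

$$\begin{aligned}-g_k&\ge\langle r_k,y_k-y^*\rangle_M+\tfrac\sigma2\|r_k\|_M^2, && k\ge1,\\ g_{k-1}-g_k&\ge\langle r_k,E_{k-1}\rangle_M+\tfrac\sigma2\|r_k\|_M^2, && k\ge2.\end{aligned}$$

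Put $t_k=(k+1)/2$ and $u_k=y_k-y^*+(t_k-1)E_{k-1}$. From (12), $t_{k+1}\beta_k=t_k-1$ and $E_1=0$, it follows that for $k\ge1$

$$u_{k+1}=y_k-y^*+\sigma r_k+t_{k+1}E_k=u_k+\sigma t_kr_k .$$

Adding the two inequalities with weights $t_k$ and $t_k(t_k-1)$ yields

$$t_k(t_k-1)g_{k-1}-t_k^2g_k\ge t_k\langle r_k,u_k\rangle_M+\tfrac\sigma2t_k^2\|r_k\|_M^2=\frac{\|u_{k+1}\|_M^2-\|u_k\|_M^2}{2\sigma}.$$

For $k=1$ the second weight is zero, and the term with $g_0$ is absent. Since $t_k(t_k-1)\le t_{k-1}^2$ and $g\ge0$, summation gives $t_k^2g_k\le\|u_1\|_M^2/(2\sigma)$. This proves (14), because $u_1=y_1-y^*$ and the eigenvalues of $M$ are below one. $\square$

### B. Relation to DR splitting

To compare (14) with [4], [5], the known correspondence with dual DR splitting [5], [7], [8] is verified here. The dual problem minimises $d=d_1+d_2$, where

$$d_1(\lambda)=\sup_x\{-\langle\lambda,Ax\rangle-f_1(x)\},\qquad d_2(\lambda)=\sup_z\{\langle\lambda,z\rangle-f_2(z)\}.$$

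Its optimal value is $d^*=-\Phi^*$ by Section II-B. Let $d_i^c(y)$ and $\operatorname{prox}_{cd_i}(y)$ denote the minimum and the minimiser of $d_i+\frac1{2c}\|\cdot-y\|^2$. The DR envelope is

$$F(y)=d_2^c(y)-c\|\nabla d_2^c(y)\|^2+d_1^c\big(y-2c\nabla d_2^c(y)\big),$$

where $c\nabla d_2^c(y)=y-\operatorname{prox}_{cd_2}(y)$.

Given $z$, put $\lambda=Pz+p$, $y=\lambda+cz$ and $\mu=\lambda+cr(z)$. The supremum defining $d_2(\lambda)$ is attained at $z$, and by Proposition 1 the one defining $d_1(\mu)$ is attained at $x(z)$. Hence $z\in\partial d_2(\lambda)$ and $-Ax(z)\in\partial d_1(\mu)$, that is,

$$\lambda=\operatorname{prox}_{cd_2}(y),\qquad \mu=\operatorname{prox}_{cd_1}(2\lambda-y).$$

With $\mu_k=\lambda_k+cr_k$ and $v_k=\lambda_k+\xi_k$, equations (5) and (6) become, for $k\ge1$,

$$v_k=y_k+\rho(\mu_k-\lambda_k),\qquad y_{k+1}=v_k+\beta_k(v_k-v_{k-1}).$$

This is accelerated DR splitting started at $y_1=v_0$.

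Substituting the two proximal points, and then the two maximisers, gives

$$F(y)=d_2(\lambda)-\tfrac c2\|z\|^2+d_1(\mu)+\tfrac c2\|Ax(z)\|^2=-L_c(x(z),z,\lambda)=d^*+g(z).$$

Thus $\min F=d^*$, and $g$ is the envelope gap. The Hessian $P^{-1}$ of $d_2$ has eigenvalues below $1/c$, so

$$d_2(\mu)\le d_2(\lambda)+c\langle z,r(z)\rangle+\tfrac c2\|r(z)\|^2,$$

which gives $d(\mu)\le F(y)$. Furthermore, $v_k$ corresponds to the point $w$ with $(P+cI)(w-z_k)=\sigma r_k$, for which (11) gives

$$g(z_k)-g(w)\ge\sigma\langle r(w),r_k\rangle_M+\tfrac\sigma2\|r(w)-r_k\|_M^2\ge0 .$$

Under the assumptions of Proposition 3, it follows that

$$\max\{d(\mu_k),F(v_k)\}-d^*\le F(y_k)-d^*\le\frac{2\,\|v_0-y^*\|^2}{c\rho\,(k+1)^2},\qquad k\ge1.$$

The point $y_k$ is reached after $N=k-1$ DR steps. For $y_k$ and $\mu_k$ the denominator therefore contains $(N+2)^2$, as in the estimate quoted from [4] in [5, (17)]. For the unextrapolated point $v_k$, the same bound is obtained one step later.

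## V. CONCLUSION

The convergence theorem for the accelerated ADMM of [5] follows from testing the optimality of the $x$-update at a solution and at the next iterate. Under Assumptions 1 and 2, this gives geometric convergence of $z_k$, $\lambda_k$ and $Ax_k$ for every $\rho\in(0,1]$ and all $\beta_k\in[0,1]$, as well as an explicit $O(1/k^2)$ bound for the rule (2). In particular, the choice $\rho=1$, treated as a heuristic in [5], converges throughout the admissible range of penalties. The argument needs $P-cI$ to be positive definite and makes no claim about larger penalties.
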